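# Relaxed and Inertial Nonlinear Forward-Backward without a Metric: Sharp Exponents for Sectorial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nonlinear Forward-Backward (NFB) algorithm finds a zero of a monotone operator $A$ by inverting $M+A$, where $M$ is a monotone kernel. The usual convergence rates require $M$ to be a gradient or to be comparable with a fixed linear metric. We replace both requirements by an angle. Let $M$ be maximally monotone and $\theta$-sectorial, with $0<\theta<\pi/2$. For smooth $M$, this means that the numerical ranges of its Jacobians lie in the sector of half-angle $\theta$. Set $p=1-2\theta/\pi$. We construct a multi-step relaxed and inertial NFB, with decreasing weights and no correction step, whose constants depend only on $\theta$. If $A$ has a zero and $A-\mu M$ is monotone, with $0<\mu\le1$, the method converges in the distance induced by $M$ with factor $\exp(-\Theta(\mu^{1/p}))$ per step. If $A$ is only monotone, a restricted gap is $O((\log N/N)^p)$ after $N$ steps. For deterministic methods that evaluate $(M+A)^{-1}$, $M$ and $M^{-1}$ in infinite dimension, we prove that the first exponent is optimal up to a constant and that the second rate is optimal up to the logarithm. For $m$-cyclically monotone kernels, $m\geq3$, the sharp value is $p=1-2/m$. Without a bound on the angle, no such method has a rate that is uniform over kernels.

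**Keywords.** *Operator splitting, warped resolvent, sectorial operators, inertial methods, oracle complexity*

2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60

## 1. Introduction

This article concerns the Nonlinear Forward-Backward (NFB) algorithm, or warped resolvent iteration [6, 13], applied to the following problem.

**Problem 1.1.** *Given a monotone operator $A$ on a real Hilbert space $\mathcal H$, find $x\in\mathcal H$ such that $0\in Ax$.*

The user chooses a monotone *kernel* $M$ for which $(M+A)^{-1}$ is easy to evaluate. Subtracting a term of $A$ in the kernel makes that term explicit, and a suitable nonsymmetric kernel decouples primal and dual variables. Useful kernels are therefore often nonlinear and not gradients. For a fixed kernel and no separate cocoercive term, the relaxed and inertial NFB of Maulén, Roldán and Vega [18] is

$$
\left\lfloor\begin{array}{l}
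y_n=z_n+\alpha_n(z_n-z_{n-1}),\\
x_n=(M+A)^{-1}My_n,\\
z_{n+1}=y_n-\lambda_n\gamma S^{-1}(My_n-Mx_n).
\end{array}\right.\tag{1.1}
$$

Here $S$ is a linear metric for which $\gamma M-S$ is a strict contraction.

The correction through $S^{-1}$ cannot simply be dropped. On $\mathbb C=\mathbb R^2$, take $M=e^{-i\theta}$ and $A=\mu M+i(1+\mu)\sin\theta$. Then $(M+A)^{-1}M$ has modulus $1/((1+\mu)\cos\theta)$, so its iterates diverge for small $\mu$. The existing theory mainly covers three situations.

- **Gradient kernels.** If $M=\nabla\phi$, no correction is needed and one obtains Bregman proximal methods [3, 10, 16]. Their rates do not depend on the conditioning of $M$. Lower bounds appear in [9].
- **Kernels comparable with a linear metric.** A projection or momentum correction restores convergence [6, 13, 18, 19]; see [17, 21] for recent extensions. The estimates in [13, 18, 19] require $M$ to be Lipschitz and strongly monotone, and they degenerate with its conditioning.
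- **Linear problems.** Optimal polynomial methods are described by conformal maps [11]. These ideas give local rates and lower bounds for games [2]; see also [24].

Resolvents with more general kernels are studied in [5]. In [14], the monotonicity of $A$ is replaced by a condition that couples $A$ and $M$. We know of no rate that holds for every monotone $A$ and is independent of the conditioning of a nonlinear kernel without a potential.

The authors of [18] discuss how to weaken their hypothesis on $\gamma M-S$, and they ask for convergence rates and optimal inertial and relaxation parameters. We study these questions when there is no $S$ at all. Errors are measured by the kernel itself, through

$$
d(x,z)=\langle Mx-Mz\mid x-z\rangle .
$$

For $M=\nabla\phi$, this is the symmetrized Bregman distance. Suppose that $M$ is maximally monotone, at most single-valued and $\theta$-sectorial (Definition 2.1), with $0<\theta<\pi/2$. Suppose also that $\operatorname{dom}A\subset\operatorname{dom}M$ and that $M+A$ is surjective. With $p=1-2\theta/\pi$, our contributions are the following.

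- We construct a multi-step NFB without correction, whose decreasing weights depend only on $\theta$ and one scalar. For every monotone $A$, it gives a restricted gap of order $(\log N/N)^p$ (Theorem 3.7).
- If $A$ has a zero $x_*$ and $A-\mu M$ is monotone, with $0<\mu\le1$, it brings $d(x_N,x_*)$ below $\varepsilon$ times an initial error in $O(\mu^{-1/p}\log(2/(\mu\varepsilon)))$ steps (Theorem 3.9).
- In infinite dimension, every deterministic method based on $(M+A)^{-1}$, $M$ and $M^{-1}$ needs order $\mu^{-1/p}\log(1/\varepsilon)$ steps in the worst case, and cannot guarantee a gap below order $N^{-p}$ (Theorem 3.12).

The proof combines two different inequalities along the orbit, one for $M$ and one for $A$, which share a causal factor. The use of such inequalities follows the multiplier method of Zames and Falb [26], brought to optimization in [15]. We obtain the inequality for $M$ by extending the orbit to a half-plane, in the spirit of [7]. The common factor comes from a Wiener–Hopf factorization, and the role of monotone ladder distributions is borrowed from Rogers [22] and Vigon [25]. The lower bound uses a conformal map as in [11] and a resisting oracle as in [20], together with a change of variables that makes the Hilbert structure useless.

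Section 2 contains the preliminaries. Section 3 presents the algorithm, its convergence, the construction of its parameters and the lower bounds. Section 4 treats particular kernels, and Section 5 concludes.

## 2. Preliminaries and Notation

We follow the terminology of [4]. The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\theta$. A power series $P(\zeta)=1-\sum_{j\geq1}\lambda_j\zeta^j$ acts on sequences by

$$
(P\xi)_n=\xi_n-\sum_{j\geq1}\lambda_j\xi_{n-j}.
$$

Sums over $n\le N$ run over all integers up to $N$. Recall that a locally Lipschitz map from an open subset of $\mathbb R^2$ to a Hilbert space is differentiable almost everywhere.

**Definition 2.1.** Let $\theta\in[0,\pi/2]$. A monotone operator $B$ is *$\theta$-sectorial* if every locally Lipschitz map $(X,U)$ from an open subset of $\mathbb R^2$ into $\operatorname{gra}B$ satisfies, almost everywhere,

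$$
\cos\theta\,\big|\langle\partial_1U\mid\partial_2X\rangle-\langle\partial_2U\mid\partial_1X\rangle\big|
\le\sin\theta\,\big(\langle\partial_1U\mid\partial_1X\rangle+\langle\partial_2U\mid\partial_2X\rangle\big).\tag{2.1}
$$

For $B$ of class $C^1$ on an open set, this says that the numerical range of each complexified Jacobian lies in $\{|\arg\zeta|\le\theta\}\cup\{0\}$. It puts no upper or lower bound on the size of the Jacobians. The property is preserved by translation of the graph, positive scaling and inversion.

**Lemma 2.2.** *The following hold.*

1. *An $m$-cyclically monotone operator, with $m\geq3$, is $(\pi/m)$-sectorial.*
2. *If $B$ is maximally monotone and $\theta$-sectorial, and $\epsilon>0$, then the Yosida approximation $(B^{-1}+\epsilon\,\mathrm{Id})^{-1}$ is Lipschitz on $\mathcal H$ and $\theta$-sectorial.*
3. *If $M$ is linear and $\theta$-sectorial, with $\theta<\pi/2$, then $\cos^2\theta\,\langle Mh\mid k\rangle^2\le\langle Mh\mid h\rangle\langle Mk\mid k\rangle$.*

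*Proof.* (1) At a point of differentiability, set $\beta_{ij}=\langle\partial_iU\mid\partial_jX\rangle$. Apply cyclic monotonicity, in both orientations, to a regular $m$-gon of radius $\epsilon$ centered there. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives

$$
\big(1-\cos\tfrac{2\pi}m\big)(\beta_{11}+\beta_{22})\geq\sin\tfrac{2\pi}m\,|\beta_{12}-\beta_{21}|,
$$

which is (2.1) for $\theta=\pi/m$.

(2) The Lipschitz property is standard [4, Chapter 23]. If $(X,U)$ takes values in the graph of the approximation, then $(X-\epsilon U,U)$ takes values in $\operatorname{gra}B$. Replacing $X-\epsilon U$ by $X$ leaves the left side of (2.1) unchanged and does not decrease the right side.

(3) Let $\mathsf s$ and $\mathsf a$ be the symmetric and antisymmetric parts of $(h,k)\mapsto\langle Mh\mid k\rangle$. By (2.1) and scaling, $\mathsf a(h,k)^2\le\tan^2\theta\,\mathsf s(h,h)\mathsf s(k,k)$. Write $k=th+k'$ with $\mathsf s(h,k')=0$. Then $\langle Mh\mid k\rangle=t\,\mathsf s(h,h)+\mathsf a(h,k')$, and the Cauchy–Schwarz inequality in $\mathbb R^2$ concludes. ∎

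We also need the Wiener–Hopf factorization of a killed random walk.

**Lemma 2.3** ([12, Chapters XII and XVIII]). *Let $(f_j)_{j\in\mathbb Z}$ be nonnegative with $\sum_jf_j<1$. Give each finite path $0=s_0,s_1,\dots,s_n$ in $\mathbb Z$ the weight $\prod_if_{s_i-s_{i-1}}$. For $j\geq1$, let $h_j^\pm$ be the total weight of the paths with $\pm s_1,\dots,\pm s_{n-1}\le0$ and $\pm s_n=j$. Then $\sum_jh_j^\pm<1$, and there is $\Lambda_0>0$ such that, for $|\zeta|=1$,*

$$
1-\sum_{j\in\mathbb Z}f_j\zeta^j=\Lambda_0\Big(1-\sum_{j\geq1}h_j^+\zeta^j\Big)\Big(1-\sum_{j\geq1}h_j^-\zeta^{-j}\Big).
$$

## 3. Inertial Nonlinear Forward-Backward without a Metric

We work in the following setting.

**Problem 3.1.** *Let $\theta\in\,]0,\pi/2[$. Let $M$ be maximally monotone, at most single-valued and $\theta$-sectorial. Let $A$ be monotone, with $\operatorname{dom}A\subset\operatorname{dom}M$ and $\operatorname{ran}(M+A)=\mathcal H$. Find a zero of $A$.*

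Throughout this section,

$$
b=\theta/\pi,\qquad p=1-2b,\qquad c_0=\tfrac12\sin\theta .
$$

The next proposition provides the parameters of the method. It is proved in Section 3.2.

**Proposition 3.2.** *For every $c\in\,]0,c_0]$ there are nonnegative sequences $(\alpha_j)_{j\geq1}$, $(\lambda_j)_{j\geq1}$ and a number $\delta\asymp c$, all depending only on $(\theta,c)$, with the following properties. Write $P(\zeta)=1-\sum_j\lambda_j\zeta^j$ and $Q(\zeta)=1-\sum_j\alpha_j\zeta^j$.*

1. *The sequences $(e^{cj}\lambda_j)$ and $(e^{cj}\alpha_j)$ are nonincreasing, $\sum_je^{2cj}\lambda_j<1$, and $\sum_je^{2cj}\alpha_j<1$.*
2. *For $s\in[0,1]$, $P(e^{-s})\asymp(c+s)^b$ and $Q(e^{-s})\asymp(c+s)^{1-b}$.*
3. *Let $B$ be maximally monotone and $\theta$-sectorial, with $0\in B0$. Every bounded sequence $(\xi_n,\eta_n)_{n\le N}$ in $\operatorname{gra}B$ satisfies*

$$
\sum_{n\le N}e^{2cn}\langle(P\xi)_n\mid(Q\eta)_n\rangle\geq\delta\sum_{n\le N}e^{2cn}\langle\xi_n\mid\eta_n\rangle .\tag{3.1}
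$$

With these parameters, define

$$
\nu=\frac{Q(1)}{P(1)}\asymp c^p,\qquad
\kappa=\frac{\delta(1-e^{-2c})}{P(1)^2}\asymp c^{1+p},
$$

$$
\pi_i=\frac{1-e^{-2c}}{P(1)}\,e^{-2ci}\Big(1-\sum_{j=1}^ie^{2cj}\lambda_j\Big)\qquad(i\geq0).
$$

The numbers $\pi_i$ are positive and sum to $1$.

**Algorithm 3.3.** *In the setting of Problem 3.1, let $c\in\,]0,c_0]$, $w\in\mathcal H$ and $(x_0,u_0)\in\operatorname{gra}A$. Set $(x_n,u_n)=(x_0,u_0)$ for $n<0$, and iterate*

$$
(\forall n\geq1)\quad\left\lfloor\begin{array}{l}
g_n=w+\sum_{j\geq1}\alpha_j(Mx_{n-j}-w)+\sum_{j\geq1}\lambda_ju_{n-j},\\
x_n\in(M+A)^{-1}g_n,\\
u_n=g_n-Mx_n .
\end{array}\right.\tag{3.2}
$$

*The averaged iterate is $\hat x_N=\sum_{i\geq0}\pi_ix_{N-i}$.*

**Remark 3.4.** Each step evaluates $(M+A)^{-1}$ and $M$ once, and $u_n\in Ax_n$. The sums involve only finitely many distinct vectors, and no inner product is computed.

To interpret the weights, suppose that all those not displayed vanish. The choice $(\alpha_1,\alpha_2)=(1+\alpha,-\alpha)$ gives the usual inertial step on the values of the kernel. The choice $(\alpha_1,\lambda_1)=(1,1-\lambda)$ gives the usual relaxation. Our $\alpha_j$ are nonnegative, so the inertial terms interpolate the past instead of extrapolating it.

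Monotonicity alone yields a symmetric counterpart of (3.1). This is where the decrease of the weights is used.

**Lemma 3.5.** *Let $B$ be monotone, with $0\in B0$. Every bounded sequence $(\xi_n,\eta_n)_{n\le N}$ in $\operatorname{gra}B$ satisfies*

$$
\sum_{n\le N}e^{2cn}\langle(P\xi)_n\mid(P\eta)_n\rangle\geq P(1)e^{2cN}\langle\xi_N\mid\eta_N\rangle\geq0 .
$$

*The same holds with $Q$ in place of $P$.*

*Proof.* The left side equals $\sum_{j,k\le N}G_{jk}\langle\xi_j\mid\eta_k\rangle$, where the matrix $G$ is symmetric and absolutely summable. Set $\tilde\lambda_j=e^{cj}\lambda_j$. For $j<k$,

$$
G_{jk}=e^{c(j+k)}\Big(-\tilde\lambda_{k-j}+\sum_{i=1}^{N-k}\tilde\lambda_i\tilde\lambda_{k-j+i}\Big)\le0,
$$

because $(\tilde\lambda_j)$ is nonincreasing and has sum less than $1$. The row sums are

$$
\gamma_k=\sum_jG_{jk}=P(1)e^{2ck}\Big(1-\sum_{i=1}^{N-k}e^{2ci}\lambda_i\Big)>0 .
$$

Hence the left side equals

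$$
\sum_{k\le N}\gamma_k\langle\xi_k\mid\eta_k\rangle+\sum_{j<k\le N}|G_{jk}|\,\langle\xi_j-\xi_k\mid\eta_j-\eta_k\rangle .
$$

Every term is nonnegative, and $\gamma_N=P(1)e^{2cN}$. The proof for $Q$ is identical. ∎

Both convergence theorems follow from the next estimate.

**Proposition 3.6.** *The iterates of Algorithm 3.3 satisfy, for every $N\geq0$ and $(z,v)\in\operatorname{gra}A$,*

$$
\langle v+\nu(Mz-w)\mid\hat x_N-z\rangle+\kappa\sum_{i\geq0}e^{-2ci}d(x_{N-i},z)
\le e^{-2cN}\langle u_0+\nu(Mx_0-w)\mid x_0-z\rangle .\tag{3.3}
$$

*Proof.* Set $\xi_n=x_n-z$, $\eta_n=Mx_n-Mz$ and $\upsilon_n=u_n-v$. Apply (3.1) to the translate of $M$ by $(z,Mz)$, and Lemma 3.5 to the translate of $A$ by $(z,v)$. Adding the two inequalities gives

$$
\sum_{n\le N}e^{2cn}\langle(P\xi)_n\mid(Q\eta+P\upsilon)_n\rangle\geq\delta\sum_{n\le N}e^{2cn}d(x_n,z).\tag{3.4}
$$

We have

$$
(Q\eta+P\upsilon)_n=\big(Q(Mx-w)+Pu\big)_n-P(1)\big(v+\nu(Mz-w)\big).
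$$

By (3.2), the first term on the right vanishes for $n\geq1$. For $n\le0$ it equals $P(1)(u_0+\nu(Mx_0-w))$, and in that case $(P\xi)_n=P(1)(x_0-z)$. Moreover, the definition of $\pi_i$ gives

$$
\sum_{n\le N}e^{2cn}(P\xi)_n=\frac{P(1)e^{2cN}}{1-e^{-2c}}(\hat x_N-z).
$$

Substitute these identities into (3.4) and divide by $P(1)^2e^{2cN}/(1-e^{-2c})$. ∎

We first treat monotone $A$. Fix a starting point $y\in\operatorname{dom}M$. For $z\in\operatorname{dom}A$, let $\Omega(z)$ be the smallest $\Omega\geq0$ such that

$$
(\forall x\in\operatorname{dom}A)\qquad\langle My-Mz\mid x-z\rangle\le\Omega+\sqrt{\Omega\,d(x,z)},\tag{3.5}
$$

with $\Omega(z)=+\infty$ if there is none. This number plays the role of the squared distance from $y$ to $z$. For $R>0$, the restricted gap is

$$
\operatorname{Gap}_R(x)=\sup\{\langle v\mid x-z\rangle:\ (z,v)\in\operatorname{gra}A,\ \Omega(z)\le R\}.
$$

**Theorem 3.7.** *In the setting of Problem 3.1, let $N\geq2$ and $c=\min\{c_0,(\log N)/N\}$. Run Algorithm 3.3 with $w=My$, $x_0\in(M+A)^{-1}w$ and $u_0=w-Mx_0$. Then, for every $R>0$,*

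$$
\operatorname{Gap}_R(\hat x_N)\lesssim R\Big(\frac{\log N}{N}\Big)^{1-2\theta/\pi}.
$$

*Proof.* We first bound the averaging weights. Let $\Gamma_i=1-\sum_{j\le i}\lambda_j$. Since $\sum_{j>i}\lambda_j\le\Gamma_i$, we have $P(e^{-s})\geq(1-e^{-s(i+1)})\Gamma_i$. Taking $s=1/(i+1)$ in Proposition 3.2(2) gives $\Gamma_i\lesssim(c+1/(i+1))^b$. Also $\pi_i\le2c\,e^{-2ci}\Gamma_i/P(1)$. Since $2b<1$, it follows that

$$
\sum_{i\geq0}e^{2ci}\pi_i^2\lesssim c^{2-2b}\sum_{i\geq0}e^{-2ci}\Big(c+\frac1{i+1}\Big)^{2b}\lesssim c .\tag{3.6}
$$

Let $(z,v)\in\operatorname{gra}A$ with $\Omega(z)\le R$, and set $d_i=d(x_{N-i},z)$. By (3.5),

$$
\langle w-Mx_0\mid x_0-z\rangle\le R+\sqrt{R\,d(x_0,z)}-d(x_0,z)\le\tfrac54R .
$$

We have $u_0+\nu(Mx_0-w)=(1-\nu)(w-Mx_0)$, and $\nu\le1$ by (3.12) below. Hence the right side of (3.3) is at most $\frac54Re^{-2cN}$. Using (3.5) again, and then Young's inequality,

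$$
\begin{aligned}
\langle v\mid\hat x_N-z\rangle
&\le\nu R+\sum_{i\geq0}\big(\nu\pi_i\sqrt{Rd_i}-\kappa e^{-2ci}d_i\big)+\tfrac54Re^{-2cN}\\
&\le R\Big(\nu+\frac{\nu^2}{4\kappa}\sum_{i\geq0}e^{2ci}\pi_i^2+\tfrac54e^{-2cN}\Big).
\end{aligned}
$$

By (3.6), this is $\lesssim R(c^p+e^{-2cN})$. The choice of $c$ gives the result. ∎

**Remark 3.8.** If $M$ is linear, Lemma 2.2(3) gives $\Omega(z)\le d(y,z)/\cos^2\theta$. If $\operatorname{dom}A$ is bounded, $\Omega(z)$ is always finite. If $M$ is $3$-cyclically monotone, then

$$
\langle My-Mz\mid x-z\rangle\le d(x,z)+d(y,z),\tag{3.7}
$$

so $\Omega(z)$ is at most twice the $d$-diameter of $\operatorname{dom}A\cup\{y\}$.

### 3.1. Linear convergence

Without a metric, strong monotonicity is measured relative to the kernel, as it is for gradient kernels in [16].

**Theorem 3.9.** *There is $\epsilon_\theta>0$, depending only on $\theta$, with the following property. In the setting of Problem 3.1, suppose that $0\in Ax_*$ and that $A-\mu M$ is monotone for some $\mu\in\,]0,1]$. Let $(x_0,a_0)\in\operatorname{gra}A$, $c=\epsilon_\theta\mu^{1/p}$ and $\mu'=\nu/(1-\nu)$. Apply Algorithm 3.3 to the kernel $(1+\mu')M$ and the operator $A-\mu'M$, with $w=0$ and $u_0=a_0-\mu'Mx_0$. Then each step evaluates $(M+A)^{-1}$ and $M$ once, and*

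$$
(\forall N\geq0)\qquad d(x_N,x_*)\lesssim\mu^{-1-1/p}\exp\big(-2\epsilon_\theta\,\mu^{1/p}N\big)\,\langle a_0\mid x_0-x_*\rangle .
$$

*Proof.* Since $\nu\asymp c^p$, we can choose $\epsilon_\theta\le c_0$ so that $\nu\le\mu/2$. Then $\mu'\le\mu$, so $A'=A-\mu'M$ is monotone. With $M'=(1+\mu')M$, we have $M'+A'=M+A$. Thus $(M',A')$ satisfies the hypotheses of Problem 3.1 and uses the same inverse.

Note that $\nu M'=\mu'M$. Apply (3.3) to $(M',A')$ with $z=x_*$ and $v=-\mu'Mx_*$. The first term vanishes, and keeping only $i=0$ in the sum gives

$$
\kappa\,d(x_N,x_*)\le e^{-2cN}\langle a_0\mid x_0-x_*\rangle .
$$

Finally, $\kappa\asymp c^{1+p}\asymp\mu^{1+1/p}$. ∎

**Remark 3.10.**

1. Take $x_0\in(M+A)^{-1}My$ and $a_0=My-Mx_0$. By (3.7), the initial error $\langle a_0\mid x_0-x_*\rangle$ is at most $d(y,x_*)$ for a $3$-cyclically monotone kernel. By Lemma 2.2(3), it is at most $d(y,x_*)/(4\cos^2\theta)$ for a linear kernel.
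2. If $d(x,z)\geq\sigma\|x-z\|^q$ for some $\sigma,q>0$, the iterates converge linearly in norm. The modulus $\sigma$ affects only the prefactor.

### 3.2. Constructing the inertial and relaxation parameters

Fix $c\in\,]0,c_0]$ and define

$$
\Psi(\omega)=\sqrt{c^2+\omega^2\sin^2\theta}-i\omega\cos\theta .
$$

Let $\mathcal L$ be the Fourier multiplier given by $\mathcal Le^{i\omega t}=\Psi(\omega)e^{i\omega t}$. The following lemma turns the pointwise condition (2.1) into an inequality along curves.

**Lemma 3.11.** *Let $F\colon\mathcal H\to\mathcal H$ be Lipschitz and $\theta$-sectorial, with $F0=0$. Let $V\in H^1(\mathbb R;\mathcal H)$ and $Y(t)=e^{ct}F(e^{-ct}V(t))$. Then*

$$
\int_{\mathbb R}\langle Y\mid\mathcal LV\rangle\,dt\geq0 .
$$

*Proof.* The map $V\mapsto Y$ is Lipschitz on $L^2$, and $\mathcal L\colon H^1\to L^2$ is bounded. By density, we may assume that $\widehat V$ is smooth and compactly supported.

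Extend $V$ to the half-plane $\{(t,s):s\geq0\}$ by multiplying $\widehat V(\omega)$ by $e^{-q(\omega)s}$, where

$$
q(\omega)=\frac{\sqrt{c^2+\omega^2\sin^2\theta}-c\cos\theta}{\sin\theta}\geq q(0)>0 .
$$

Set $X=e^{-ct}V$, $U=F(X)$ and

$$
J_1=e^{2ct}(\sin\theta\,\partial_tX-\cos\theta\,\partial_sX),\qquad
J_2=e^{2ct}(\sin\theta\,\partial_sX+\cos\theta\,\partial_tX).
$$

On a mode $X=e^{(i\omega-c)t-qs}$, direct computation gives

$$
\partial_tJ_1+\partial_sJ_2=e^{2ct}\big((q^2-\omega^2-c^2)\sin\theta+2cq\cos\theta\big)X=0,
\qquad -J_2=e^{2ct}\Psi(\omega)X .
$$

Hence $\partial_tJ_1+\partial_sJ_2=0$ in the half-plane, and $-J_2=e^{ct}\mathcal LV$ on $s=0$.

The planar vector field $(\langle U\mid J_1\rangle,\langle U\mid J_2\rangle)$ is locally Lipschitz. Its divergence is $\langle\partial_tU\mid J_1\rangle+\langle\partial_sU\mid J_2\rangle$, which is nonnegative almost everywhere by (2.1). The field is bounded by a multiple of $\|V\|(\|V\|+\|\nabla V\|)$, which decays rapidly at infinity. The divergence theorem therefore yields

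$$
0\le-\int_{\mathbb R}\langle U\mid J_2\rangle\big|_{s=0}\,dt=\int_{\mathbb R}\langle Y\mid\mathcal LV\rangle\,dt .\qquad∎
$$

*Proof of Proposition 3.2.* **Step 1: the kernel of $(1+\mathcal L)^{-1}$.** Consider

$$
\Phi(z)=1+\sqrt{c^2-z^2\sin^2\theta}-z\cos\theta,
$$

with the principal square root, on the plane cut along the real half-lines $|z|\geq c/\sin\theta$. Then $\Phi(i\omega)=1+\Psi(\omega)$.

A zero of $\Phi$ would solve $z^2-2z\cos\theta+1-c^2=0$, and so would equal $\cos\theta\pm i\sqrt{\sin^2\theta-c^2}$. At these points $\operatorname{Re}\Phi\geq\sin^2\theta>0$. Hence $1/\Phi$ is holomorphic on the cut plane. It is continuous up to each side of the cuts and is $O(1/|z|)$ at infinity. Cauchy's formula gives

$$
\frac1{\Phi(z)}=\int_{c/\sin\theta}^\infty\Big(\frac{\chi_+(\tau)}{\tau+z}+\frac{\chi_-(\tau)}{\tau-z}\Big)d\tau,
\qquad
\chi_\pm(\tau)=\frac{\sqrt{\tau^2\sin^2\theta-c^2}}{\pi(\tau^2\pm2\tau\cos\theta+1-c^2)} .
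$$

Here $0\le\chi_+\le\chi_-$. For $t>0$, define

$$
\rho(\pm t)=\int_{c/\sin\theta}^\infty e^{-\tau t}\chi_\pm(\tau)\,d\tau .
$$

Then $\int\rho(t)e^{-zt}dt=1/\Phi(z)$ for $|\operatorname{Re}z|<c/\sin\theta$. In particular, $(1+\mathcal L)^{-1}$ is convolution with $\rho$. The function $\rho$ is nonnegative and decreases with $|t|$ on each half-line. Since $\Phi(c)=1$ and $\Phi(-c)=1+2c\cos\theta$,

$$
\int\rho(t)e^{\pm ct}dt\le1 .\tag{3.8}
$$

**Step 2: a discrete inequality.** Define

$$
\phi(t)=e^{ct}\mathbf 1_{[-1/2,1/2[}(t),\qquad a(s)=\int\phi(t)\phi(t+s)\,dt,\qquad r_j=(\rho*a)(j)\quad(j\in\mathbb Z).
$$

The function $a$ is even, nonnegative and supported in $[-1,1]$. Therefore $(r_j)_{j\geq1}$ and $(r_{-j})_{j\geq1}$ are nonincreasing. Since $\sum_je^{cj}\phi(t-j)=e^{ct}$ and $a$ is even, we have $\sum_je^{\pm cj}a(j-s)=a(0)e^{\pm cs}$. With (3.8), this gives

$$
\sum_{j\in\mathbb Z}r_je^{\pm cj}\le a(0),\qquad\text{and hence}\qquad\sum_{j\in\mathbb Z}r_j\le a(0).\tag{3.9}
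$$

Let $F$ be as in Lemma 3.11. Let $(\xi_n)_{n\in\mathbb Z}$ be such that $\tilde\xi_n=e^{cn}\xi_n$ is square summable, and set $\tilde\eta_n=e^{cn}F\xi_n$. Define

$$
f=\sum_n\phi(\cdot-n)\tilde\xi_n,\qquad g=\sum_n\phi(\cdot-n)\tilde\eta_n,\qquad V=\rho*f .
$$

Then $f,g\in L^2$, $V\in H^1$ and $\mathcal LV=f-V$. Also $g(t)=e^{ct}F(e^{-ct}f(t))$. With $Y$ as in Lemma 3.11, the monotonicity of $F$ gives $\langle g-Y\mid f-V\rangle\geq0$ pointwise. Hence

$$
\int\langle g\mid f-V\rangle\,dt\geq\int\langle Y\mid\mathcal LV\rangle\,dt\geq0 .
$$

Expanding the left side and adding $c\sum_n\langle\tilde\eta_n\mid\tilde\xi_n\rangle$, we obtain

$$
\sum_n\Big\langle\tilde\eta_n\ \Big|\ (c+a(0))\tilde\xi_n-\sum_jr_j\tilde\xi_{n-j}\Big\rangle\geq c\sum_n\langle\tilde\eta_n\mid\tilde\xi_n\rangle .\tag{3.10}
$$

The convolution in (3.10) has symbol $T(\omega)=c+a(0)-\sum_jr_je^{-ij\omega}$. By Poisson summation, with $\omega_l=\omega+2\pi l$,

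$$
T(\omega)=c+\sum_{l\in\mathbb Z}\frac{2(\cosh c-\cos\omega)}{c^2+\omega_l^2}\cdot\frac{\Psi(\omega_l)}{1+\Psi(\omega_l)} .\tag{3.11}
$$

**Step 3: factorization and proof of (1).** By (3.9), Lemma 2.3 applies to $f_j=r_j/(c+a(0))$. It gives

$$
T(\omega)=\Lambda\,\widetilde P(e^{-i\omega})\,\widetilde Q(e^{i\omega}),\qquad
\widetilde P(\zeta)=1-\sum_{j\geq1}h_j^+\zeta^j,\quad\widetilde Q(\zeta)=1-\sum_{j\geq1}h_j^-\zeta^j,
$$

with $\Lambda>0$. We define

$$
\lambda_j=e^{-cj}h_j^+,\qquad\alpha_j=e^{-cj}h_j^-,\qquad\delta=c/\Lambda .
$$

Again by (3.9), Lemma 2.3 also applies to the sequences $(e^{\pm cj}f_j)$. This change multiplies the weight of a path ending at $j$ by $e^{\pm cj}$. Hence $\sum_je^{cj}h_j^\pm<1$.

Next, write $1/\widetilde Q(\zeta)=\sum_{i\geq0}k_i\zeta^i$, where $k_i\geq0$. Comparing coefficients in $\Lambda\widetilde P(e^{-i\omega})=T(\omega)/\widetilde Q(e^{i\omega})$ gives $\Lambda h_j^+=\sum_{i\geq0}k_ir_{j+i}$ for $j\geq1$. Thus $(h_j^+)$ is nonincreasing. The same argument applies to $(h_j^-)$, and (1) follows.

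**Step 4: proof of (3).** Let $\epsilon>0$ and $F=(B^{-1}+\epsilon\,\mathrm{Id})^{-1}$. By Lemma 2.2(2), $F$ satisfies the hypotheses of Lemma 3.11. For $n\le N$, set $\xi_n^\epsilon=\xi_n+\epsilon\eta_n$, so that $F\xi_n^\epsilon=\eta_n$. For $n>N$, define $\xi_n^\epsilon$ recursively by $(P\xi^\epsilon)_n=0$, and set $\eta_n=F\xi_n^\epsilon$.

Since $\sum_jh_j^+<1$, the operator $\widetilde P$ has a bounded causal inverse on $\ell^2(\mathbb Z;\mathcal H)$. Hence $(e^{cn}\xi_n^\epsilon)$ is square summable and (3.10) applies. After factorization, it reads

$$
\sum_{n\in\mathbb Z}e^{2cn}\langle(Q\eta)_n\mid(P\xi^\epsilon)_n\rangle\geq\delta\sum_{n\in\mathbb Z}e^{2cn}\langle\eta_n\mid\xi_n^\epsilon\rangle .
$$

The terms with $n>N$ vanish on the left and are nonnegative on the right. Once they are dropped, both sides are affine in $\epsilon$. Letting $\epsilon\to0$ gives (3.1).

**Step 5: proof of (2).** Let $\omega\in\,]0,\pi]$ and $\varphi=\pi/2-\theta=p\pi/2$. Every term in (3.11) has nonnegative real part. The terms with $l\neq0$ sum to $O(c^2+\omega^2)$. The term $l=0$ equals $\Psi(\omega)+O(c^2+\omega^2)$, and its real part is $\gtrsim c+\omega$. Since $\Psi(\omega)=\omega e^{-i\varphi}+O(c)$, we get

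$$
|T(\omega)|\asymp c+\omega,\qquad|\arg T(\omega)+\varphi|\lesssim\omega+c/\omega .
$$

Write $\log T(\omega)=\sum_nt_ne^{-in\omega}$. The functions $\widetilde P$ and $\widetilde Q$ have positive real part on the closed unit disc, so

$$
\log\Lambda=t_0,\qquad\log\widetilde P(\zeta)=\sum_{n\geq1}t_n\zeta^n,\qquad\log\widetilde Q(\zeta)=\sum_{n\geq1}t_{-n}\zeta^n .
$$

In particular $\Lambda\asymp1$, and so $\delta\asymp c$. For $\sigma\in[c,2]$, the Poisson kernel and its conjugate give

$$
\log\big(\Lambda\widetilde P\widetilde Q\big)(e^{-\sigma})=\frac1\pi\int_0^\pi\frac{\sinh\sigma\,\log|T(\omega)|}{\cosh\sigma-\cos\omega}\,d\omega,
\qquad
\log\frac{\widetilde Q}{\widetilde P}(e^{-\sigma})=\frac1\pi\int_0^\pi\frac{\sin\omega\,\arg T(\omega)}{\cosh\sigma-\cos\omega}\,d\omega .
$$

The first expression is an average of $\log|T|$ against a probability density $\lesssim\sigma/(\sigma^2+\omega^2)$. Since $|\log(|T(\omega)|/\sigma)|\le|\log(\omega/\sigma)|+O(1)$, it equals $\log\sigma+O(1)$.

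In the second expression, replacing $\arg T$ by $-\varphi$ gives $-p\log\coth(\sigma/2)=p\log\sigma+O(1)$. The error in this replacement is

$$
\lesssim\int_0^\pi\frac{\omega^2+c}{\omega^2+\sigma^2}\,d\omega\lesssim1 .
$$

Thus $\widetilde P(e^{-\sigma})\asymp\sigma^{(1-p)/2}=\sigma^b$ and $\widetilde Q(e^{-\sigma})\asymp\sigma^{1-b}$. Taking $\sigma=c+s$ proves (2). ∎

It remains to verify that these parameters satisfy

$$
\nu\le1,\tag{3.12}
$$

which was used in Theorem 3.7. For $j\geq1$, Step 1 and the evenness of $a$ give

$$
r_{-j}-r_j=\int_{c/\sin\theta}^\infty e^{-\tau j}\Big(\int a(s)e^{\tau s}ds\Big)\big(\chi_-(\tau)-\chi_+(\tau)\big)\,d\tau .
$$

Now $\chi_-\geq\chi_+$, and $\sum_{j\geq1}e^{-\tau j}\sin j\omega\geq0$ on $[0,\pi]$. Hence $\operatorname{Im}T(\omega)=\sum_{j\geq1}(r_j-r_{-j})\sin j\omega\le0$ there. The formula for $\log(\widetilde Q/\widetilde P)$ in Step 5, at $\sigma=c$, then gives $\log\nu\le0$.

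The construction is explicit. The weights are obtained from the Fourier coefficients of the logarithm of (3.11), and they do not depend on $A$ or on the particular kernel.

### 3.3. Optimality of the rates

Let $\mathcal H$ be infinite-dimensional and let $y=0$. An *$N$-step method* is any deterministic procedure that makes at most $N$ evaluations of $(M+A)^{-1}$, makes at most a prescribed finite number of evaluations of $M$ and $M^{-1}$, and returns a point $x$. It may know $\theta$ and $\mu$, use the inner product, and choose its queries arbitrarily from the previous answers.

**Theorem 3.12.** *Let $\theta\in\,]0,\pi/2[$ and $N\geq1$, and fix an $N$-step method with output $x$.*

1. *Let $\mu>0$ and $\tau=(\mu/(1+\mu))^{1/p}$. There is an instance of Problem 3.1, with $M$ bounded, linear and strongly monotone, $A$ affine, $A-\mu M$ monotone, and a zero $x_*\neq0$, such that*
$$
d(x,x_*)\geq\Big(\frac{1-\tau}{1+\tau}\Big)^{2N}d(0,x_*).
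$$
*If $\mu\le1$, the factor on the right is at least $\exp(-6\mu^{1/p}N)$.*
2. *For every $R>0$ there is an instance of Problem 3.1, with a zero $x_*$ satisfying $\Omega(x_*)\le R$, such that*
$$
\operatorname{Gap}_R(x)\geq\frac{\cos^2\theta}{9e^4}\cdot\frac{R}{(N+2)^p}.
$$

*If $\theta=\pi/m$ for an integer $m\geq3$, the kernels can be taken $m$-cyclically monotone.*

*Proof.* **Step 1: a polynomial inequality.** On the unit disc, define

$$
\ell(\zeta)=\mu-(1+\mu)\Big(\frac{1-\zeta}{1+\zeta}\Big)^p,\qquad G=\frac{\ell}{1+\ell},\qquad\zeta_0=\frac{1-\tau}{1+\tau}.
$$

The function $G$ is holomorphic except for a simple pole at $0$. It is continuous up to the unit circle and vanishes at $\zeta_0$.

Let $\mathsf q$ be a real polynomial of degree at most $N$ with $\mathsf q(0)=1$. Then $\zeta^N\mathsf q(G(\zeta))$ is holomorphic in the disc and equals $\zeta_0^N$ at $\zeta_0$. If $\varpi$ is the Poisson measure at $\zeta_0$, subharmonicity gives

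$$
\int|\mathsf q(G)|^2d\varpi\geq\zeta_0^{2N}.\tag{3.13}
$$

By conjugation symmetry, we may fold $\varpi$ onto the open upper semicircle. The Richter–Tchakaloff theorem [23, Theorem 1.24] states that the integrals of finitely many integrable functions are reproduced by a finitely supported positive measure. Apply it to the functions $\operatorname{Re}(G^j\overline{G}^k)$, $0\le j,k\le N$. We may then assume that $\varpi$ is a probability measure with masses $\varpi_1,\dots,\varpi_K$ at points $\zeta_1,\dots,\zeta_K$ of that semicircle. At these points, $\ell(\zeta_k)=\mu+i\varrho_ke^{i\theta}$ with $\varrho_k>0$.

**Step 2: a model instance.** Regard $\mathbb C^K$ as a real Euclidean space. Let $\ell$ and $G$ act on it diagonally, through their values at the points $\zeta_k$. Define

$$
\bar x=(\sqrt{\varpi_k})_k,\qquad M_0=e^{-i\theta}\mathrm{Id},\qquad A_0x=M_0\ell\,(x-\bar x).
$$

The kernel $M_0$ is $\theta$-sectorial. The linear part of $A_0-\mu M_0$ is $i\operatorname{diag}(\varrho_k)$, which is skew. Moreover,

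$$
(M_0+A_0)^{-1}g=(\mathrm{Id}-G)M_0^{-1}g+G\bar x .
$$

Let $X_n$ be the real span of $G\bar x,\dots,G^n\bar x$, with $X_0=\{0\}$. Then $(M_0+A_0)^{-1}$ maps $M_0X_{n-1}$ into $X_n$. Since $d(x,z)=\cos\theta\,\|x-z\|^2$ for this kernel, (3.13) gives

$$
(\forall x\in X_N)\qquad d(x,\bar x)\geq\zeta_0^{2N}d(0,\bar x).\tag{3.14}
$$

We also have $\dim X_n=n$ for $n\le N$. Otherwise $X_N$ would be invariant under the invertible map $G$. It would then contain $\bar x$, contrary to (3.14).

**Step 3: a change of variables.** For $n\le N$, choose a nonzero $e_n\in X_n$ orthogonal to $M_0X_{n-1}$. Because $\langle M_0x\mid x\rangle>0$ for $x\neq0$, we have $X_n\cap(M_0X_n)^\perp=\{0\}$ for every $n$. Hence $e_1,\dots,e_n$ is a basis of $X_n$, and adding a basis of $(M_0X_N)^\perp$ to $e_1,\dots,e_N$ gives a basis of $\mathbb C^K$.

Let $W\colon\mathbb R^{2K}\to\mathbb C^K$ have these vectors as columns, and set $M_1=W^*M_0W$ and $A_1=W^*A_0W$. This transformation preserves monotonicity, sectoriality and $d$. Let $E_n$ be the span of the first $n$ coordinate vectors of $\mathbb R^{2K}$. For $1\le n\le N$,

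$$
WE_n=X_n,\qquad M_1E_n=E_n,\qquad(M_1+A_1)^{-1}E_{n-1}\subset E_n .\tag{3.15}
$$

**Step 4: the resisting oracle.** For a linear isometry $V\colon\mathbb R^{2K}\to\mathcal H$, set $\Pi=\mathrm{Id}-VV^*$ and

$$
M=VM_1V^*+\Pi,\qquad A=VA_1V^*+\mu\Pi,\qquad x_*=VW^{-1}\bar x .
$$

This instance has the structural properties listed in (1). Suppose that $V^*g\in E_{n-1}$. By (3.15), $Mg$ and $M^{-1}g$ then depend only on the first $n-1$ columns of $V$, and, if $n\le N$, $(M+A)^{-1}g$ depends only on the first $n$.

We may assume that the method evaluates $(M+A)^{-1}$ exactly $N$ times, and we choose $V$ as it runs. At the $n$-th such evaluation, take as $n$-th column a unit vector orthogonal to the previous columns and to all queries so far, including the current one. When the method stops, choose the remaining columns orthonormal, and orthogonal to the previous columns, to all queries and to the output $x$.

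All answers are consistent with the final $V$, and $V^*x\in E_N$. The component $\Pi x$ adds $\|\Pi x\|^2$ to $d(x,x_*)$, so (3.14) proves the inequality in (1). If $\mu\le1$, then $\tau\le1/2$, and therefore $\zeta_0\geq e^{-3\tau}\geq\exp(-3\mu^{1/p})$.

**Step 5: the gap.** Choose $\mu$ so that $\tau=1/(N+2)$. Then $\mu\geq(N+2)^{-p}$ and $\zeta_0^{2N}\geq e^{-4}$. Scale $\bar x$ in Step 2 so that $\Delta=d(0,x_*)=\frac49R\cos^2\theta$. Let $\Delta'=d(x,x_*)$, so that $\Delta'\geq e^{-4}\Delta$, and set

$$
t=\tfrac12\sqrt{e^{-4}\Delta/\Delta'}\le\tfrac12,\qquad z=x_*+t(x-x_*).
$$

Since $M$ is linear, $\sqrt d$ is induced by a norm, and so $d(0,z)\le\frac94\Delta$. By Remark 3.8, both $\Omega(z)$ and $\Omega(x_*)$ are at most $R$. Finally,

$$
\langle Az\mid x-z\rangle=t(1-t)\mu\Delta'\geq\tfrac14e^{-4}\mu\Delta,
$$

which proves (2).

The rotation by $\pi/m$ is $m$-cyclically monotone [1]. This property is preserved by direct sums and by the transformations above, which gives the last assertion. ∎

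**Remark 3.13.**

1. For $\mu\le1$ and $\varepsilon\le\mu/2$, Theorems 3.9 and 3.12 and Remark 3.10(1) show that the worst-case number of steps needed to reach relative accuracy $\varepsilon$ has order $\mu^{-\pi/(\pi-2\theta)}\log(1/\varepsilon)$, once $\varepsilon$ is below a constant depending on $\theta$.
2. For fixed $\mu$ and $N$, we have $\tau\to0$ as $\theta\to\pi/2$. Hence no $N$-step method reduces $d(\cdot,x_*)$ by a fixed factor for all monotone kernels.
3. The lower bound does not cover methods with an additional oracle. For a linear kernel, (1.1) can be run with $S=(M+M^*)/2$, provided that one can solve linear systems with this operator.

## 4. Particular Cases of the Metric-Free Nonlinear Forward-Backward

In each case below, we assume that $M+A$ is surjective and that $\operatorname{dom}A\subset\operatorname{dom}M$.

- **Cyclically monotone kernels.** Let $M$ be maximally monotone, at most single-valued and $m$-cyclically monotone, with $m\geq3$. By Lemma 2.2(1), the results apply with $p=1-2/m$, and they are sharp in the sense of Theorem 3.12. The cost of linear convergence is $\mu^{-m/(m-2)}$ per digit. It is $\mu^{-3}$ for $m=3$ and $\mu^{-2}$ for $m=4$, and its exponent tends to the Bregman value $1$ as $m\to\infty$.

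- **Kernels close to a linear metric.** Suppose, as in [18, Assumption 3.2], that $\gamma M-S$ is $\zeta$-Lipschitz with respect to $S$, with $0<\zeta<1$. In the complexification, set $h=\partial_1X+i\partial_2X$ and $k=\partial_1U+i\partial_2U$. Then $\gamma\langle k\mid h\rangle$ lies in the disc of center $\|h\|_S^2$ and radius $\zeta\|h\|_S^2$. Thus $M$ is $(\arcsin\zeta)$-sectorial, and Algorithm 3.3 applies without any knowledge of $S$.

- **Forward-Backward without Lipschitz continuity.** Let $A=B+D$, where $B$ is monotone and $D\colon\mathcal H\to\mathcal H$ is monotone and $C^1$. Let $\phi$ be convex and $C^2$ on $\mathcal H$, set $\|h\|_x^2=\langle\nabla^2\phi(x)h\mid h\rangle$, and suppose that
$$
(\forall x,h,k\in\mathcal H)\qquad|\langle D'(x)h\mid k\rangle|\le L\|h\|_x\|k\|_x .\tag{4.1}
$$
If $0<\gamma L<1$, the same disc argument shows that $M=\gamma^{-1}\nabla\phi-D$ is $\arcsin(\gamma L)$-sectorial. It is continuous and monotone, hence maximally monotone. Since $M+A=\gamma^{-1}\nabla\phi+B$, each step uses one Bregman resolvent of $B$ and one evaluation of $D$. If $A-s\nabla\phi$ is monotone for some $s>0$,we can take $\mu=\min\{1,\gamma s\}$. For any fixed $\epsilon>0$ and $s\le L$, a sufficiently small fixed value of $\gamma L$ then gives a cost of order $(L/s)^{1+\epsilon}$ per digit, with a constant depending on $\epsilon$. Condition (4.1) is a pointwise form of the three-point relative Lipschitz condition of [8]. Under that condition, mirror-prox attains the exponent $1$, using separate access to $\phi$ and $D$.

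- **A kernel with no potential and no metric.** On $\mathbb C^n=\mathbb R^{2n}$, take the Ginzburg–Landau nonlinearity $Mx=(e^{i\vartheta}|x_j|^2x_j)_j$, with $0<|\vartheta|<\pi/3$. It is not a gradient, not Lipschitz and not strongly monotone. In rotated coordinates, the blocks of its Jacobian are
$$
|x_j|^2\begin{pmatrix}3\cos\vartheta&-\sin\vartheta\\3\sin\vartheta&\cos\vartheta\end{pmatrix}.
$$
Hence $M$ is $\theta$-sectorial with $\sin\theta=2|\sin\vartheta|/\sqrt3$. Theorem 3.7 applies to every maximally monotone $A$, and Theorem 3.9 applies when $A$ has a zero and $A-\mu M$ is monotone.

## 5. Conclusions

When a nonlinear kernel is sectorial with angle $\theta<\pi/2$, its warped resolvents can be iterated with neither a potential nor a linear metric. The worst-case complexity is governed by the single exponent $1-2\theta/\pi$. It is attained by decreasing inertial and relaxation weights, and the matching lower bounds already hold for linear kernels.

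The method has limitations. It keeps the kernel fixed, stores its whole history, and needs a bound on $\theta$, as well as $\mu$ or the horizon $N$. We have not tested it numerically. In the monotone case we bound a gap and do not prove convergence of the iterates, and a factor $(\log N)^p$ separates the upper and lower bounds. It is also open how much the exponent improves when $A$ is sectorial as well. The lower bound of [9] for gradient kernels suggests that the answer then differs between linear and nonlinear problems.
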